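# The Worst-Case Loss of Tabular QVMAX under ε-Greedy Exploration Is Cubic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We determine how much return the greedy policy of tabular QVMAX can lose at a fixed point of its own ε-greedy exploration. For rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$, the worst case has order $\min\{H,\epsilon H^3\}$ as $H\to\infty$ and $\epsilon\to0$. We identify it up to a factor of $1+o(1)$.

   **Context:** Daley et al. (2025) proved that QVMAX is biased, but did not bound the bias. Our upper bounds concern fixed points. Our lower bounds hold almost surely for the learning algorithm, from any initialization, under standard step-size conditions.

2. With two actions, we show that QVMAX's extra factor of $H$ over QV-learning persists for every exploration rule that is a positive, continuous, nonincreasing function of the action gap.

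   **Context:** This includes Boltzmann exploration. It excludes rules based on visit counts.

3. We give matching bounds for all mixtures of the QV-learning, QVMAX, and BC-QVMAX targets. We also classify the schemes that connect finitely many state-value tables through such targets. The loss is cubic exactly when the scheme is periodic.

   **Context:** The periodic case covers uncorrected $n$-step Q-learning for $n\ge2$. Rowland et al. (2020) and Wang et al. (2024) studied its bias under fixed behavior policies.

## Abstract

QVMAX was designed to make QV-learning an off-policy method, but its fixed point is biased. One might expect the bias to be harmless for an agent that seldom explores. We show that it can be far more damaging than the on-policy bias it was meant to remove. For tabular learning with rewards in $[0,1]$, horizon $H$, and ε-greedy exploration, the greedy policy at a fixed point of QV-learning loses at most $\epsilon H^2$. For QVMAX, the worst-case loss has order $\min\{H,\epsilon H^3\}$ as $H\to\infty$ and $\epsilon\to0$, and we find its exact asymptotic form. When $H^{-2}\ll\epsilon\ll H^{-1}$, QV-learning loses a vanishing fraction of the largest possible return, whereas QVMAX can lose almost all of it. This happens almost surely in deterministic episodic environments, from any initialization and with any Robbins–Monro step sizes. We trace the extra factor to periodicity in the bootstrapping scheme, obtain the same law for uncorrected $n$-step Q-learning, and determine how much mixing of targets removes it.

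## 1 Introduction

Temporal-difference (TD) methods can use a learned state value as the bootstrap target for an action value. QV-learning (Wiering, 2005) does so on-policy. QVMAX (Wiering & van Hasselt, 2009) adds a maximization with the aim of learning optimal values, and has been extended to deep networks (Sabatelli et al., 2020). Daley et al. (2025) showed that the optimal values are not a fixed point of QVMAX unless the behavior policy is itself optimal. They proposed an unbiased alternative, BC-QVMAX. The follow-up work known to us concerns the advantage-based methods of their paper (Lee, 2026; Nagarajan et al., 2026; Saha et al., 2026).

Their result leaves room for a favorable quantitative statement. Their experiment uses uniformly random behavior, whereas a control agent usually follows its own greedy policy and explores only occasionally. In that setting QV-learning is also biased, because its values include the cost of exploring. QVMAX includes this cost on only every second step, so it seems that it should do about twice as well.

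We prove that its worst case is instead larger by a factor of about $H/2$ when exploration is rare. Charging for exploration on alternate steps makes a course of action look better now than one step from now. This small preference compounds along a chain of decisions, and the agent can end up abandoning nearly all available reward.

The closest earlier work concerns uncorrected multistep returns. Rowland et al. (2020) identified their evaluation fixed point with the value of a time-varying policy. Kozuno et al. (2021) analyzed the fixed point and convergence of Peng's Q(λ). Wang et al. (2024) proved underestimation for fixed behavior policies and gave an example with a suboptimal greedy policy. To our knowledge, the worst-case loss of QVMAX or $n$-step Q-learning under the agent's own exploration has not been determined before.

Two older ideas inform our construction. One is the unraveling of backward induction in the centipede game (Rosenthal, 1981) and under present bias (O'Donoghue & Rabin, 1999). The other is error amplification along a chain (Bertsekas & Tsitsiklis, 1996, Example 6.4). In that example an adversary supplies the errors, while here a tabular algorithm generates them itself.

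## 2 Background

We consider finite Markov decision processes (MDPs) with $|\mathcal A|\ge2$ actions, rewards in $[0,1]$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Write $v_\pi$ and $q_\pi$ for the values of a policy $\pi$, and $v_*$ for the optimal state values. The *relative loss* of $\pi$ is $\|v_*-v_\pi\|_\infty/H\in[0,1]$.

### 2.1 QV-learning

The three algorithms share the update

$$Q(S_t,A_t)\leftarrow Q(S_t,A_t)+\alpha\big(R_{t+1}+\gamma V(S_{t+1})-Q(S_t,A_t)\big).\tag{1}$$

They move $V(S_t)$ toward different targets:

| Algorithm | Target for $V(S_t)$ |
|---|---|
| QV-learning | $R_{t+1}+\gamma V(S_{t+1})$ |
| QVMAX | $R_{t+1}+\gamma\max_a Q(S_{t+1},a)$ |
| BC-QVMAX | $\max_a Q(S_t,a)$ |

We assume Robbins–Monro step sizes. That is, the step size of each table entry lies in $[0,1]$, is determined before the current action is drawn, and satisfies $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ almost surely over the updates of that entry. Different tables may use different step sizes.

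### 2.2 Exploration and Equilibria

Fix $\epsilon\in(0,1]$. An *equilibrium* consists of value tables and a possibly stochastic policy $\pi$ such that:

- $\pi$ is greedy for $Q$;
- all expected updates vanish under the behavior policy $b(a|s)=(1-\epsilon)\pi(a|s)+\epsilon/|\mathcal A|$.

For a given algorithm and given $\gamma,\epsilon,|\mathcal A|$, let $L$ be the supremum of the relative loss of $\pi$ over all MDPs and equilibria. Our bounds use

$$p=\epsilon\,(1-1/|\mathcal A|),\qquad \theta=\gamma pH .$$

When the greedy action is unique, $p$ is the probability of choosing another action.

A poor equilibrium would matter little if learning never reached it, so we ask more of our lower bounds. Call an MDP *episodic* if its nonterminal states form an acyclic graph and are all reachable from a fixed start state. The agent restarts there after termination, and terminal values are held at zero.

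A bound $L\ge x$ is *realized* if, for every $\eta>0$, some episodic MDP has the following property. From every initialization and with any Robbins–Monro step sizes, the tables converge almost surely to an equilibrium, and the greedy policy has relative loss at least $x-\eta$ at all sufficiently late times.

**Every lower bound in this paper is realized.** Except in Theorem 2, the MDPs are also deterministic.

## 3 QV-learning Algorithms

BC-QVMAX has $L=0$, since its only fixed point is optimal (Daley et al., 2025). We now compare the other two algorithms.

### 3.1 On-Policy Control

QV-learning evaluates its exploring policy. Like Sarsa in the cliff-walking task (Sutton & Barto, 2018, Example 6.6), it can therefore reject a good but hazardous route. Such an example is its worst case, and provides our baseline.

**Proposition 1.** *For QV-learning, $L=\theta/(1+\theta)$.*

*Proof.* See Appendix A.3. ∎

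### 3.2 Off-Policy Control

We first describe the failure of QVMAX informally, assuming $pH\ll1$.

```
 s_J --1--> ... --1--> s_1 --1--> c_0*
  |                     |          |
  z                     z          z
  +---------------------+----------+--> c_1 --z--> c_2* --z--> c_3 --z--> c_4* ...
```

*Figure 1: The agent may continue along the top row for a reward of 1, or enter a corridor that pays $z<1$ per step. At starred states, all other actions end the episode. At the remaining corridor states, all actions are identical.*

The value $\max_aQ(c_0,a)$ assumes greedy actions at $c_0,c_2,\dots$, so it ignores every hazard and equals $zH$. The value $V(c_0)$ assumes exploration at precisely those states, and is lower by about $zpH^2/2$.

At $s_1$, the agent evaluates entering the corridor now with the first number, and entering it one step later with the second. It enters now if $zpH^2/2$ exceeds the extra reward $1-z$. But then $s_1$ has almost the same two values as $c_0$, and the argument repeats at $s_2$. Eventually the agent enters the corridor from every state.

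Delaying the corridor's rewards makes the example slightly worse, and this turns out to be asymptotically extremal. For $\kappa>0$, let $\Phi(\kappa)$ be the unique $\ell\in(0,1)$ with

$$\ell=\kappa\,(1-\ell)\big(1-\ln(1-\ell)\big).\tag{2}$$

Then $\kappa/(1+\kappa)\le\Phi(\kappa)\le\min\{1,\kappa\}$. For example, $\Phi(1)\approx0.68$ and $\Phi(10)\approx0.98$.

**Theorem 1 (QVMAX Loss).** *For QVMAX and all $\gamma,\epsilon,|\mathcal A|$,*

$$1-\frac{1+\theta}{1+\theta/(1-\gamma^2+\gamma^2p)}\;\le\;L\;\le\;\theta H.\tag{3}$$

*As $\gamma\to1$ and $\epsilon\to0$, at any relative rates and uniformly in $|\mathcal A|$,*

$$L=(1+o(1))\,\Phi(pH^2/2).\tag{4}$$

*Equation (4) also holds for the worst-case relative bias $\|v_*-\max_aQ(\cdot,a)\|_\infty/H$.*

*Proof.* See Appendix A.4. ∎

The separation is visible at ordinary discount factors. With two actions, Proposition 1 and inequality (3) give:

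| $\gamma$ | $\epsilon$ | $L$ for QV-learning | $L$ for QVMAX |
|---|---|---|---|
| 0.99 | 0.002 | below 9.1% | above 80% |
| 0.999 | 0.0002 | below 9.1% | above 97% |

The failure is also hard to detect. At every equilibrium, $\max_aQ$ differs from $v_\pi$ by at most $2pH^2$ (Lemma 1). When $H^{-2}\ll\epsilon\ll H^{-1}$, QVMAX predicts its own return to within $o(H)$, even though that return may be $(1-o(1))H$ below the optimum.

### 3.3 Other Exploration Rules

An ε-greedy agent takes disastrous actions as often as mildly inferior ones. We next show that the extra factor does not depend on this.

Suppose there are two actions, and an action that trails by $\Delta$ in $Q$ is taken with probability $\varphi(\Delta)$, with ties broken arbitrarily. Define equilibria and $L$ using this behavior policy. The largest one-step cost of exploration is

$$c_\varphi=\max_{0\le\Delta\le H}\Delta\,\varphi(\Delta).$$

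**Theorem 2 (Gap-Based Exploration).** *Let $\varphi:[0,\infty)\to(0,\tfrac12]$ be continuous and nonincreasing. QV-learning has $L\le\gamma c_\varphi$, whereas QVMAX has*

$$\frac{\gamma^3}{25}\min\{1,c_\varphi H\}\le L\le\min\{1,\gamma c_\varphi H\}.$$

*Proof.* See Appendix A.5. ∎

For Boltzmann exploration at temperature $\tau\le H$, the cost $c_\varphi$ has order $\tau$. A small constant temperature thus gives QV-learning a small relative loss at every horizon. QVMAX needs a temperature of order $1/H$ for the same guarantee.

## 4 General Bootstrapping Schemes

Daley et al. (2025) observe that $Q$ and $V$ bootstrap from each other in QVMAX, without concluding that this is harmful. We now determine when such feedback is harmful, returning to ε-greedy exploration.

### 4.1 Mixed Targets

Let the target for $V$ be a convex combination of the three targets in Section 2.1, with weights $w_{\rm QV}$, $w_{\rm MAX}$, and $w_{\rm BC}$.

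**Theorem 3 (Mixed Targets).** *For all weights and all $\gamma,\epsilon,|\mathcal A|$,*

$$\frac{\min\{1,Y\}}{100}\le L\le\min\{1,Y\},\qquad\text{where}\quad Y=\frac{(1-w_{\rm BC})\,\theta}{1-\gamma\,w_{\rm MAX}}.$$

*Proof.* See Appendix A.6. ∎

For large $H$, moving $O(1/H)$ weight away from the QVMAX target changes the worst case by only a constant factor. Moving a constant weight removes the extra factor of $H$, even if that weight goes to the fully on-policy target.

### 4.2 Multiple State-Value Functions

A *scheme* stores tables $V_1,\dots,V_m$ and uses $V_1$ in update (1). Write $V_0(s)=\max_aQ(s,a)$. The target for $V_i(S_t)$ is

$$w_i\,V_0(S_t)+\sum_{j=0}^m w_{ij}\big(R_{t+1}+\gamma V_j(S_{t+1})\big),$$

where the weights are fixed, nonnegative, and sum to one for each $i$. Also set $w_0=1$ and $w_{0j}=0$.

Following the targets defines a random walk on $\{0,\dots,m\}$ that starts at $0$. From index $i$, the walk makes a *greedy step* to index $1$ with probability $w_i$, and an ordinary step to index $j$ with probability $w_{ij}$. Step $0$ is always greedy. Let $N\ge1$ be the time of the next greedy step.

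The scheme is *periodic* if $N$ is almost surely finite and its possible values have a common divisor larger than one. BC-QVMAX, QVMAX, and QV-learning have $N=1$, $N=2$, and $N=\infty$, respectively.

**Theorem 4 (Classification).** *Every fixed scheme falls into exactly one of three cases.*

1. *If $N=1$ almost surely, then $L=0$.*
2. *If the scheme is periodic, then $L=(1+o(1))\,\Phi\big(pH^2/\mathbb E[N]\big)$ as $\gamma\to1$ and $\epsilon\to0$, uniformly in $|\mathcal A|$. The same holds for the worst-case relative bias.*
3. *Otherwise, $L=\Theta(\min\{1,\theta\})$, with constants depending only on the scheme.*

*Proof.* See Appendix A.7. ∎

For $n\ge2$, the chain $w_{12}=\dots=w_{n-2,n-1}=w_{n-1,0}=1$ has $N=n$. Its action values satisfy the fixed-point equation of uncorrected $n$-step Q-learning, whose target is

$$\sum_{i<n}\gamma^iR_{t+i+1}+\gamma^n\max_aQ(S_{t+n},a).$$

Returns of this kind are used in Rainbow (Hessel et al., 2018). For fixed $n$, the tabular algorithm therefore has $L=(1+o(1))\Phi(pH^2/n)$. Lemma 2 shows that the lower bound is realized by the $n$-step algorithm itself.

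## 5 Conclusion

We found the asymptotically exact worst case of the bias identified by Daley et al. (2025). To guarantee a small relative loss under ε-greedy exploration, QVMAX needs $\epsilon\ll(1-\gamma)^2$, whereas QV-learning needs only $\epsilon\ll1-\gamma$. Within the schemes we studied, periodic bootstrapping is necessary and sufficient for this gap.

These are worst-case results for tabular methods. The hard MDPs grow with the horizon, and their hazards match the period of the algorithm. We have not shown that the effect is typical of benchmarks, or that learning always converges in MDPs with cycles.

# Supplementary Materials

## A Proofs

Throughout, we multiply rewards by $h=1-\gamma$. Rewards then lie in $[0,h]$, values lie in $[0,1]$, and the relative loss is $\|v_*-v_\pi\|_\infty$. Termination is a move to an absorbing state with zero reward. Let $P_\pi$ be the state-transition matrix of $\pi$, let $T_\pi v=r_\pi+\gamma P_\pi v$, and let $T$ be the Bellman optimality operator. Inequalities between vectors are componentwise.

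For a behavior policy $b$, a fixed point of a scheme has $Q(s,a)=\mathbb E[R+\gamma V_1(S')\mid s,a]$ and

$$V_i=w_i\,TV_1+\sum_j w_{ij}\,T_bV_j,\qquad i=0,\dots,m.\tag{5}$$

The right side is a $\gamma$-contraction in the maximum norm and preserves the set $\{0\le V_i\le v_*\text{ for all }i\}$. The solution is therefore unique and lies in this set. Write

$$U=V_0,\quad V=V_1,\quad D=U-V,\quad g=U-T_bV,\quad B=\gamma P_b .$$

Here $D=TV-V$ is the Bellman residual, and $g(s)=\max_aQ(s,a)-\sum_ab(a|s)Q(s,a)\ge0$ is the one-step cost of exploration.

Let $u_k$ be the probability that step $k$ of the walk in Section 4.2 is greedy, and let $d_k=u_k-u_{k+1}$.

For the mixed target, the probability $x_k$ of being at index $0$ satisfies $x_0=1$ and $x_{k+1}=w_{\rm MAX}(1-x_k)$. Since $u_k=w_{\rm BC}+(1-w_{\rm BC})x_k$, we get

$$d_k=(1-w_{\rm BC})(-w_{\rm MAX})^k.\tag{6}$$

In particular, QVMAX has $d_k=(-1)^k$. QV-learning has $d_0=1$ and $d_k=0$ for $k\ge1$.

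### A.1 Fixed-Point Bounds

Part (b) of the next lemma is the usual Bellman-residual argument (Williams & Baird, 1993).

**Lemma 1.** *Let the tables solve (5), let $\pi$ be greedy for $Q$, and let $\ell=\max_s(v_*-U)(s)$.*

*(a) $U=v_b+\sum_{k\ge0}u_kB^kg$ and $D=\sum_{k\ge0}d_kB^kg$.*

*(b) $\ell\le\gamma\max_s(v_*-U+D)(s)$ and $U-v_\pi\le\gamma H\max_s(-D(s))$. Consequently,*

$$\|v_*-v_\pi\|_\infty\le\gamma H\,\|g\|_\infty\sum_k\gamma^k|d_k|.\tag{7}$$

*(c) At an ε-greedy equilibrium, $g\le pU$, $\;0\le U-v_b\le pH$, and $|v_b-v_\pi|\le pH\|q_\pi\|_\infty\le pH$.*

*Proof.* (a) The walk has transition matrix $M_{ij}=w_{ij}+w_i\mathbf 1\{j=1\}$. Substituting $TV_1=g+T_bV_1$ in (5) gives

$$V_i-v_b=w_ig+\sum_jM_{ij}B(V_j-v_b).$$

Iterating, $V_i-v_b=\sum_k(M^kw)_iB^kg$, where $w=(w_0,\dots,w_m)$. We have $(M^kw)_0=u_k$. The walk is at index $1$ at time $1$, so $(M^kw)_1=u_{k+1}$. Both identities follow.

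(b) For an optimal policy $\pi_*$, we have $U\ge T_{\pi_*}V$. Hence $v_*-U\le\gamma P_{\pi_*}(v_*-U+D)$. This proves the first claim and gives $\ell\le\gamma H\max_sD(s)$.

Similarly, $U=T_\pi V$ gives $U-v_\pi=\gamma P_\pi(U-v_\pi-D)$, which proves the second claim. By (a),

$$-\|g\|_\infty\sum_k\gamma^k\max\{-d_k,0\}\;\le\; D\;\le\;\|g\|_\infty\sum_k\gamma^k\max\{d_k,0\}.$$

Adding the bounds on $v_*-U$ and $U-v_\pi$ gives (7).

(c) Since $Q\ge0$, its mean over actions is at least $U/|\mathcal A|$. Thus $g\le pU\le p$, and (a) bounds $U-v_b$.

The total-variation distance between $b(\cdot|s)$ and $\pi(\cdot|s)$ is at most $p$. As $q_\pi\ge0$, it follows that $|T_bv_\pi-v_\pi|\le p\|q_\pi\|_\infty$. Now apply $v_b-v_\pi=(I-B)^{-1}(T_bv_\pi-v_\pi)$. ∎

### A.2 Lower-Bound Constructions

In an episodic MDP, an equilibrium can be computed backward from termination. The successors of $s$ determine $Q(s,\cdot)$, which determines $b(\cdot|s)$ up to ties, and then each $V_i(s)$.

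**Lemma 2 (Convergence).** *Suppose that, in this computation, every state either has a unique greedy action or has identical rewards and transitions for all actions. Then the tables converge almost surely to the computed values from any initialization. The value of the greedy policy eventually equals that of the equilibrium policy. This holds for every scheme and for uncorrected $n$-step Q-learning, under ε-greedy exploration or the rules of Theorem 2.*

*Proof.* We use a standard fact. Consider $x\leftarrow x+\alpha(y+\xi+e-x)$ with Robbins–Monro step sizes, a constant $y$, bounded martingale differences $\xi$, and errors $e\to0$ almost surely. Then $x\to y$ almost surely. The case $e=0$ is an instance of Bertsekas & Tsitsiklis (1996, Prop. 4.4). By linearity, the errors add a weighted average of a null sequence, which vanishes.

The tables stay bounded by the larger of $1$ and their initial maximum norm. We proceed in reverse topological order, assuming convergence at all descendants of $s$.

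The target for $Q(s,a)$ has the form above, so $Q(s,\cdot)$ converges to the computed values. If the limiting greedy action is unique, then it is eventually always greedy, and the action probabilities converge to $b(\cdot|s)$. If all actions are identical, these probabilities do not affect the transition. In either case, the target for each $V_i(s)$ also has the form above. This completes the induction, and the claim about the greedy policy follows.

For $n$-step Q-learning, each entry is updated at most once per episode. Condition on the history when $(s,a)$ is taken. The mean of its target depends only on the action values and action probabilities at descendants of $s$. These converge by induction, apart from choices among identical actions, so the same fact applies. ∎

**Corridors.** A corridor has states $c_0,c_1,\dots$ and a set $K\subseteq\{0,1,\dots\}$ of hazardous positions. The *forward* action at $c_k$ pays $\rho_k\in[0,h]$ and leads to $c_{k+1}$, where $\rho_k>0$ for all large $k$. If $k\in K$, every other action terminates with zero reward. Otherwise, every action is identical to forward. Let $z_k=\sum_j\gamma^j\rho_{k+j}$ be the value of always going forward.

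At a hazard, forward has positive action value and is therefore uniquely greedy. Thus $g(c_k)=pU(c_k)\mathbf 1\{k\in K\}$, and Lemma 1 gives

$$D(c_0)=p\sum_{k\in K}d_k\,\gamma^k(1-p)^{|K\cap[0,k)|}\,U(c_k),\tag{8}$$

$$z_k-pH\sup_jz_j\;\le\; v_b(c_k)\;\le\; U(c_k)\;\le\; z_k.\tag{9}$$

We calculate with infinite corridors, for which the proof of Lemma 1 is unchanged. To obtain an episodic MDP, terminate the corridor at a distant position. The tables at $c_k$ are a $\gamma$-Lipschitz function of those at $c_{k+1}$. Hence the tables at any fixed position approach their infinite-corridor values as the length grows, and strict inequalities between them survive truncation.

**Lemma 3 (Unraveling).** *If a corridor has $0\in K$ and*

$$\gamma H\big(D(c_0)-p\big)>1-U(c_0),\tag{10}$$

*then $L\ge1-z_0$, and this bound is realized. The worst-case relative bias is also at least $1-z_0$.*

*Proof.* Truncate the corridor so that (10) still holds, and set $s_0=c_0$. For $j=1,\dots,J$, let $s_j$ be a copy of $c_0$ in which one terminating action is replaced by *continue*. This action pays $h$ and leads to $s_{j-1}$. Episodes start at $s_J$.

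We show by induction that forward is uniquely greedy at $s_j$ and that $V(s_j)\le V(c_0)+p$. This holds for $j=0$. For $j\ge1$, forward has action value $U(c_0)>0$. Continue has action value

$$h+\gamma V(s_{j-1})\le h+\gamma\big(U(c_0)-D(c_0)+p\big)<U(c_0),$$

where the last step is (10). So forward is uniquely greedy and $U(s_j)=U(c_0)$.

Equation (5) for $V(s_j)$ now differs from that for $V(c_0)$ only through continue. This action has probability $\epsilon/|\mathcal A|\le p$, and its targets $h+\gamma V_i(s_{j-1})$ are at most $1$. This completes the induction.

Lemma 2 applies. We have $v_\pi(s_J)\le z_0$ and $U(s_J)\le z_0$, whereas always continuing gives $v_*(s_J)\ge1-\gamma^J$. Let $J$ grow. ∎

**Lemma 4 (Cliff).** *Let $\beta=\gamma(1-p)$ and $X=\theta\sum_kd_k\beta^k$. Then $L\ge X/(1+X)$, and this bound is realized.*

*Proof.* Summation by parts gives

$$\sum_kd_k\beta^k=(1-\beta)\sum_k\beta^k(1-u_{k+1})\ge0,\tag{11}$$

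so we may assume $X>0$. Take a corridor with every position hazardous and $\rho_k=h$. Its tables are constant along the corridor, with $U=h+\gamma(U-D)$. By (8), $\gamma HD=XU$. Therefore $U=1/(1+X)$.

Fix $z\in(1/(1+X),1)$ and add a start state. Its first action pays $h$ and enters this corridor, so its action value is $1/(1+X)$. Its second action pays $zh$ and enters a hazard-free corridor with reward $zh$, so its action value is $z$. Any other actions terminate with zero reward.

The second action is uniquely greedy and loses $1-z$. Truncate both corridors, apply Lemma 2, and let $z$ decrease to $1/(1+X)$. ∎

### A.3 Proof of Proposition 1

For QV-learning, $D=g$, so $0\le D\le pU$. Lemma 1(b) gives $U\le v_\pi$, and the loss is at most $\ell$. Moreover,

$$v_*-U+D\le(1-p)(v_*-U)+pv_*\le(1-p)\ell+p .$$

Hence $\ell\le\gamma(1-p)\ell+\gamma p$, which rearranges to $\ell\le\theta/(1+\theta)$. Lemma 4 has $X=\theta$ and gives the matching lower bound. ∎

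### A.4 Proof of Theorem 1

The upper bound in (3) is (7) with $\|g\|_\infty\le p$ and $|d_k|=1$.

For the lower bound, take $z\in(0,1)$, $\rho_k=zh$, and $K=\{0,2,4,\dots\}$. Actions at odd positions are identical, so

$$U(c_{2j})=zh+\gamma zh+\gamma^2U(c_{2j+2}).$$

Thus $U(c_{2j})=z$, and (8) becomes

$$D(c_0)=\frac{pz}{1-\gamma^2+\gamma^2p}.\tag{12}$$

Condition (10) holds exactly when

$$z>\frac{1+\theta}{1+\theta/(1-\gamma^2+\gamma^2p)} .$$

The right side is less than $1$. Applying Lemma 3 as $z$ decreases to it proves (3).

The asymptotic claims are the case $N=2$ of Theorem 4, proved in Appendix A.7. ∎

### A.5 Proof of Theorem 2

In rescaled units, $g\le hc_\varphi$. Both upper bounds follow from (7).

For the lower bound, halve the maximizer in the definition of $c_\varphi$. Since $\varphi$ is nonincreasing, this gives a rescaled gap $\Delta\in(0,\frac12]$ with

$$e:=\Delta\,\varphi(H\Delta)\ge hc_\varphi/2 .$$

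Set $z=1-\gamma^3\min\{1,c_\varphi H\}/25$, so that $z>\frac12$.

Use the corridor of Appendix A.4 with one change. At a hazard, the second action terminates with zero reward with probability $\Delta/z$, and otherwise acts as forward. We still have $U(c_{2j})=z$. The action gap there is $\Delta$, so the behavior policy terminates with probability $e/z$.

Equation (12) therefore holds with $e/z$ in place of $p$. The common residual $D_0$ at even positions satisfies

$$HD_0\ge\frac{He}{2(h+e)}\ge\frac14\min\{H^2e,H\}\ge\frac18\min\{1,c_\varphi H\}.$$

By the choice of $z$, we have $\gamma^3D_0>3h(1-z)$.

Set $s_0=c_0$ and add states $s_1,\dots,s_J$. At $s_j$, forward pays $zh$ and leads to $c_1$, while continue pays $h$ and leads to $s_{j-1}$. We claim that

$$U(s_j)=z\qquad\text{and}\qquad\gamma D(s_j)>h(1-z).$$

This holds for $j=0$. If it holds for $j-1$, then continue has action value $h+\gamma(z-D(s_{j-1}))<z$ at $s_j$, while forward has action value $z$. Thus $U(s_j)=z$, and continue is taken with some probability $t\le\frac12$.

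Since $U(c_1)=z-\gamma D_0$, the QVMAX equation gives

$$V(s_j)=(1-t)(z-\gamma^2D_0)+t(h+\gamma z).$$

It follows that

$$\gamma D(s_j)=(1-t)\gamma^3D_0-t\gamma h(1-z)\ge\tfrac12\big(\gamma^3D_0-h(1-z)\big)>h(1-z).$$

This proves the claim. The loss at $s_J$ is at least $1-\gamma^J-z$.

Fix $J$ and truncate the corridor. As its length grows, the gap at each fixed hazard tends to $\Delta$. By continuity of $\varphi$, the action probabilities and tables at each fixed state converge to those computed above. Forward therefore remains uniquely greedy at every $s_j$ for a long enough corridor. Apply Lemma 2 and let $J$ grow. ∎

### A.6 Proof of Theorem 3

Write $q=w_{\rm MAX}$ and $a=1-w_{\rm BC}\ge q$, so that $Y=\gamma apH/(1-\gamma q)$. The upper bound follows from (6) and (7).

For the lower bound, assume $Y>0$. In Lemma 4,

$$X=\frac{a\theta}{1+q\beta}\ge\frac{a\theta}{2}=\frac{(1-\gamma q)Y}{2}.$$

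If $\gamma q\le48/49$, then $X\ge Y/98$, and so $L\ge\min\{1,Y\}/99$. If $\gamma q>48/49$ and $pH>\frac12$, then $X\ge\gamma q/4>12/49$, and so $L\ge12/61$.

The remaining case is $\gamma q>48/49$ and $pH\le\frac12$. Take $z=1-\min\{1,Y\}/24$, $\rho_k=zh$, and hazards at the even positions.

By (9), $U(c_k)\ge z(1-pH)>\frac14$. Since $p\le h\le1-\gamma q$, we also have $1-\gamma^2q^2(1-p)\le3(1-\gamma q)$. Equations (6) and (8) give

$$\gamma HD(c_0)>\frac{\gamma apH}{4\,\big(1-\gamma^2q^2(1-p)\big)}\ge\frac Y{12}.$$

On the other hand, $pH\le Y(1-\gamma q)/(\gamma q)\le Y/48$. Hence

$$\gamma pH+1-U(c_0)\le1-z+2pH\le\frac Y{12}.$$

So (10) holds, and Lemma 3 gives $L\ge\min\{1,Y\}/24$. ∎

### A.7 Proof of Theorem 4

Record the symbol $\star$ at each greedy step of the walk, and its current index at each other step. This defines a finite Markov chain. Its return time to $\star$ is $N$, and its $k$-step return probability is $u_k$.

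We use the limit theorem for finite chains (Feller, 1968, Chs. XV–XVI):

- If $\Pr(N=\infty)>0$, then $u_k\to0$ geometrically.
- Otherwise $\mu=\mathbb E[N]$ is finite. If $\nu$ is the greatest common divisor of the values of $N$, then $u_k=0$ unless $\nu$ divides $k$, and $u_{j\nu}\to\nu/\mu$ geometrically.

**Cases 1 and 3.** In case 1, every $d_k$ is zero, so (7) gives $L=0$.

In case 3, $u_k$ converges geometrically to a limit $u_\infty<1$. Thus $\sum_k|d_k|$ is finite, and (7) gives $L\le\min\{1,\theta\sum_k|d_k|\}$.

The function $\beta\mapsto\sum_kd_k\beta^k$ is continuous on $[0,1]$. It is positive on $[0,1)$ by (11), because $u_1<1$. At $\beta=1$ it equals $1-u_\infty>0$. It therefore has a positive minimum, and Lemma 4 gives the lower bound.

**Case 2: preliminaries.** Now $\nu\ge2$. If $\nu$ divides $k$, then $d_k=u_k$. Otherwise $d_k\le0=u_k$.

Let $\kappa=pH^2/\mu$, and for $y\ge0$ define

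$$f_\gamma(y)=\mu h\sum_ku_k\min\{\gamma^k,y\},\qquad f(y)=\int_0^\infty\min\{\exp(-t),y\}\,dt .$$

We have $f(y)=y(1-\ln y)$ on $(0,1]$ and $f(y)=1$ for $y\ge1$. In particular, $f$ is nondecreasing and uniformly continuous, and (2) reads $\Phi(\kappa)=\kappa f(1-\Phi(\kappa))$.

Also, $f_\gamma\to f$ uniformly as $\gamma\to1$. To see this, replace each $u_{j\nu}$ by $\nu/\mu$, which changes $f_\gamma$ by $O(h)$. With $\lambda=-\ln\gamma$, what remains is $h/\lambda$ times a Riemann sum for $f$ with mesh $\lambda\nu$. The integrand is monotone and bounded by $1$, so the sum has error at most $\lambda\nu$. Finally, $h/\lambda\to1$.

Consider any sequence of parameters with $\gamma\to1$ and $\epsilon\to0$. By passing to subsequences, it suffices to treat bounded $\kappa$ and $\kappa\to\infty$. When $\kappa$ is bounded,

$$pH=\mu\kappa h=o(\kappa),\qquad p^2H^3=o(\kappa),\qquad \kappa=O(\Phi(\kappa)).\tag{13}$$

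**Case 2: upper bound.** If $\kappa\to\infty$, then $\Phi(\kappa)\to1$ and there is nothing to prove. Suppose $\kappa$ is bounded, and fix any equilibrium.

Rewards are nonnegative, so $B^kv_b\le v_b$. Lemma 1(c) then gives $B^kU\le v_b+pH\le U+pH$. We also have $B^kU\le\gamma^k$. Using $d_k\le u_k$ and $0\le g\le pU$ in Lemma 1(a), we obtain

$$D(s)\le F\big(U(s)+pH\big),\qquad\text{where}\quad F(y)=p\sum_ku_k\min\{\gamma^k,y\}.$$

The function $F$ is concave and nondecreasing, with $F(0)=0$ and $F\le pH$. Its slope on $[pH,\infty)$ is therefore at most $1$. At each state,

$$(v_*-U+D)(s)\le\min\{\ell,\,1-U(s)\}+F\big(U(s)+pH\big).$$

As a function of $U(s)$, the right side is nondecreasing on $[0,1-\ell]$ and nonincreasing on $[1-\ell,1]$. Lemma 1(b) thus gives $\ell\le\gamma\ell+\gamma F(1-\ell+pH)$. Equivalently,

$$\ell\le\gamma\kappa f_\gamma(1-\ell+pH)\le\kappa f(1-\ell)+o(\kappa),$$

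where the error term is uniform over MDPs and equilibria.

The function $x\mapsto x-\kappa f(1-x)$ has slope at least $1$ and vanishes at $\Phi(\kappa)$. Hence the relative bias satisfies $\ell\le\Phi(\kappa)+o(\kappa)$. By Lemma 1(c), the loss is at most $\ell+2pH$. By (13), both are at most $(1+o(1))\Phi(\kappa)$.

**Case 2: lower bound for bounded $\kappa$.** Fix $\eta\in(0,1)$ and set $z=1-(1-\eta)\Phi(\kappa)$. Take a corridor with hazards at all multiples of $\nu$ and forward values

$$z_k=\min\{1,z\gamma^{-k}\}.$$

Its rewards $\rho_k=z_k-\gamma z_{k+1}$ lie in $[0,h]$ and eventually equal $h$.

By (9) and $U\le1$, we have $(1-p)^{k/\nu}U(c_k)\ge z_k-pH-pk$ at every hazard. Substituting in (8) and using $\sum_kk\gamma^k\le H^2$ gives

$$HD(c_0)\ge\kappa f_\gamma(z)-2p^2H^3 .$$

Since $1-U(c_0)\le1-z+pH$, it follows that

$$\gamma H\big(D(c_0)-p\big)-\big(1-U(c_0)\big)\ge\kappa f(z)-(1-z)-o(\kappa)\ge\eta\,\Phi(\kappa)-o(\kappa).$$

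The last step uses $\kappa f(z)\ge\kappa f(1-\Phi(\kappa))=\Phi(\kappa)$. By (13), the right side is eventually positive. Lemma 3 then bounds both the worst-case loss and the worst-case bias below by $(1-\eta)\Phi(\kappa)$, and $\eta$ was arbitrary.

**Case 2: lower bound for $\kappa\to\infty$.** Fix $z\in(0,1)$ and let $n=\lceil p^{-1/2}\rceil$. Since $p\to0$ and $H\sqrt p\to\infty$,

$$n\to\infty,\qquad pn\to0,\qquad hn\to0,\qquad pHn\to\infty .$$

Take $\rho_k=zh$ and $K=\{0,\nu,\dots,(n-1)\nu\}$. There are only $n$ hazards, so $U(c_k)\ge v_b(c_k)\ge(1-p)^nz$. Equation (8) gives

$$D(c_0)\ge pz\,\gamma^{n\nu}(1-p)^{2n}\sum_{j<n}u_{j\nu}=(1-o(1))\,\frac{\nu z}{\mu}\,pn .$$

Thus $\gamma H(D(c_0)-p)\to\infty$, and (10) eventually holds. Lemma 3 bounds both the worst-case loss and the worst-case bias below by $1-z$. Since $z$ was arbitrary, both tend to $1$, as does $\Phi(\kappa)$. ∎
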